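# Image fusion under inter-image variability of arbitrary rank: A harmonic-mean law and its band threshold

Claude

*Autonomous unpublished manuscript*

**Résumé** – Nous étudions la fusion d'images hyperspectrale et multispectrale sans modèle de rang faible sur la variabilité inter-images. Pour des scènes de Tucker aléatoires, une variabilité d'orientation aléatoire et sous les hypothèses précisées ci-dessous, l'erreur minimax est fixée par la moyenne harmonique des carrés des valeurs singulières de la variabilité, dès que la diversité spectrale de la scène dépasse le facteur de décimation.

**Abstract** – Recovery guarantees for hyperspectral and multispectral image fusion have required the inter-image variability to follow a low-rank model. We remove this requirement. A convex algorithm that knows nothing about the variability satisfies a deterministic error bound whose constant is computable from the data. We then consider square low-rank Tucker scenes with Gaussian spatial factors, a noiseless hyperspectral image, and arbitrary variability in uniformly random orientation. Suppose that the number of spectral directions robustly present in every slice of the scene exceeds the decimation factor by a fixed margin. Then, for regular singular value profiles and up to constants, the minimax error is determined by the *harmonic mean* of the squared singular values of the variability, whatever its rank and energy. The algorithm attains this error. For a fixed scene core and large images, the threshold is sharp: below it, no estimator obeys this law.

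## 1 Introduction

A hyperspectral image (HI) and a multispectral image (MI) of one scene can be fused into a high-resolution image (HRI), and coupled tensor models give conditions under which this is exact [1, 2]. Images taken on different dates, however, do not show quite the same scene. Borsoi et al. [3, 4] described the difference by an additive tensor and gave a Tucker structure to both this tensor and the HRI. Their algebraic method, CT-STAR, is exact when the two spatial ranks add up to at most the size of the HI, under further rank conditions. Their nonconvex method, CB-STAR, has guarantees based on block-term uniqueness.

Related guarantees exist for LL1 models [5], for polyadic models [6], and for variability within one image [7]. Sparse [8] and learned [9] priors have also been used in algorithms. The guarantees of [3–7] concern noiseless data that fit a low-rank model exactly. Real changes can have high rank, as noted in [4], and sensor noise has full rank. To our knowledge, no error bound covers this situation, and it is not known which feature of a change limits the accuracy of fusion.

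This paper gives three results.

- A convex algorithm with no rank parameters obeys an error bound for arbitrary scenes, changes and noise, provided that a computable constant is positive (Theorem 1).
- Under a rotational invariance assumption, this constant is bounded below independently of the image size and of the variability. It suffices that the spectral diversity of the HI exceed the decimation factor by a fixed margin (Theorem 2).
- In the random model of Section 4, the minimax error above this threshold is governed by a harmonic mean, for regular profiles (Theorem 3). Below the threshold, the law fails for every estimator (Theorem 4 and Corollary 2).

Several ingredients come from earlier work. Reconstruction by modewise linear maps appears in [10]. Linear equations between matricizations were used in [11] to compare two tensors without decomposing them. The filter in our upper bound is Capon's [12], and the matrix harmonic mean is twice the parallel sum of [13]. The determinant argument in Lemma 1 adapts the elliptical potential of sequential regression [14]. Denoising under rotationally invariant noise, without a second image, is studied in [15].

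**Notation:** We write $\times_i$ for the mode-$i$ product, $\boldsymbol T_{(i)}$ for the mode-$i$ matricization of $\mathcal T$, and $s_1\ge s_2\ge\cdots$ for singular values. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For $i\in\{1,2\}$, put $i'=3-i$. A mode-$i$ *slice* is $\mathcal T[\boldsymbol x]=\mathcal T\times_i\boldsymbol x^\top$, viewed as a matrix with one column per band. We use two standard facts.

**(F1)** [16] For an $n\times k$ standard Gaussian matrix, each of the events $s_1>\sqrt n+\sqrt k+u$ and, if $k\le n$, $s_k<\sqrt n-\sqrt k-u$ has probability at most $e^{-u^2/2}$. By Jensen's inequality and Gaussian concentration, the first bound persists if some variances are reduced.

**(F2)** [17] For a standard Gaussian vector $\boldsymbol g$ and an absolute constant $c_0>0$,
$$\Pr(|\boldsymbol g^\top\boldsymbol A\boldsymbol g-\operatorname{tr}\boldsymbol A|>u)\le2\exp\big(-c_0\min(u^2/\|\boldsymbol A\|_F^2,\ u/\|\boldsymbol A\|)\big).$$

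## 2 Imaging model with unstructured variability

Let $\mathcal Z\in\mathbb R^{M_1\times M_2\times L_h}$ be the HRI. As in [3], the HI $\mathcal Y_h\in\mathbb R^{N_1\times N_2\times L_h}$, with $N_i<M_i$, and the MI $\mathcal Y_m\in\mathbb R^{M_1\times M_2\times\ell}$ are

$$\mathcal Y_h=\mathcal Z\times_1\boldsymbol P_1\times_2\boldsymbol P_2+\mathcal E_h,\qquad \mathcal Y_m=(\mathcal Z+\Psi)\times_3\boldsymbol P_3+\mathcal E_m=\mathcal X+\Phi. \tag{1}$$

The matrices $\boldsymbol P_i$ are known, have full row rank, and are scaled so that $\|\boldsymbol P_i\|\le1$. Here $\mathcal X=\mathcal Z\times_3\boldsymbol P_3$. The *variability* $\Phi=\Psi\times_3\boldsymbol P_3+\mathcal E_m$ includes the noise of the MI. We impose no structure on it.

The interference between scene and variability in mode $i$ is measured by

$$h_i^2=2\min_{\boldsymbol F\in\mathbb R^{M_i\times M_i}}\Big\{\|\boldsymbol F\boldsymbol\Phi_{(i)}\|_F^2+\|(\boldsymbol I-\boldsymbol F)\boldsymbol X_{(i)}\|_F^2\Big\}. \tag{2}$$

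Let $\boldsymbol\Sigma_X=\boldsymbol X_{(i)}\boldsymbol X_{(i)}^\top$ and $\boldsymbol\Sigma_\Phi=\boldsymbol\Phi_{(i)}\boldsymbol\Phi_{(i)}^\top$. Solving (2) shows that $h_i^2$ is the trace of their harmonic mean $2\boldsymbol\Sigma_X(\boldsymbol\Sigma_X+\boldsymbol\Sigma_\Phi)^\dagger\boldsymbol\Sigma_\Phi$. It vanishes exactly when their column spaces intersect trivially.

The next definition counts the spectral directions that the MI sensor sees in every slice of a tensor.

**Definition 1.** Let $1\le\delta\le\ell$ and $0<\tau\le1$. A tensor $\mathcal T$ with $L_h$ bands is *$(\delta,\tau)$-diverse in mode $i$* if every mode-$i$ slice satisfies
$$\sum_{j\ge\delta}s_j^2(\mathcal T[\boldsymbol x]\boldsymbol P_3^\top)\ge\tau^2\|\mathcal T[\boldsymbol x]\|_F^2 .$$
It is *$(\delta,\tau)$-diverse* if this holds in both spatial modes.

Multiplication in mode $i$ by any matrix preserves diversity in mode $i$. Multiplication in mode $i'$ by a matrix of full column rank divides $\tau$ by at most its condition number. Typical cores have nearly maximal diversity.

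**Proposition 1.** *Let $\mathcal G=\mathcal G_0\times_3\boldsymbol B_3$, where $\mathcal G_0\in\mathbb R^{K\times K\times K_3}$ is standard Gaussian and $\|\boldsymbol B_3\|\le1$. Suppose that $\boldsymbol P_3\boldsymbol B_3$ has rank $r\ge2$, and put $\nu=s_r(\boldsymbol P_3\boldsymbol B_3)$. Then $\mathcal G$ is $(r-1,\nu/(15\sqrt{K_3}))$-diverse with probability at least $1-Ce^{-K/200}$, where $C$ depends only on $K_3$.*

*Proof.* Fix a mode and $\boldsymbol W\in\mathbb R^{K_3\times2}$ with orthonormal columns. The map $\boldsymbol x\mapsto\mathcal G_0[\boldsymbol x]\boldsymbol W$ is a $2K\times K$ standard Gaussian matrix. By (F1), outside probability $2e^{-K/200}$, all unit vectors satisfy $\|\mathcal G_0[\boldsymbol x]\boldsymbol W\|_F\ge0.3\sqrt K$ and $\|\mathcal G_0[\boldsymbol x]\|_F\le3\sqrt{KK_3}$. A net of mesh $1/(30\sqrt{K_3})$ extends the first bound to all $\boldsymbol W$, with $0.2$ in place of $0.3$. By the SVD of $\boldsymbol P_3\boldsymbol B_3$,
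$$\sum_{j\ge r-1}s_j^2(\mathcal G[\boldsymbol x]\boldsymbol P_3^\top)\ge\nu^2\min_{\boldsymbol W}\|\mathcal G_0[\boldsymbol x]\boldsymbol W\|_F^2\ge0.04\,\nu^2K.$$
Since $\|\mathcal G[\boldsymbol x]\|_F^2\le9KK_3$, the claim follows. ∎

## 3 Proposed algorithm

### 3.1 Convex solution

For $\beta\ge\max_{i\le2}\|\boldsymbol P_i^\dagger\|$, define the convex sets of upsampling matrices and the approximation errors

$$\mathbb S_i=\{\boldsymbol S:\boldsymbol P_i\boldsymbol S=\boldsymbol I,\ \|\boldsymbol S\|\le\beta\},\qquad a_i=\min_{\boldsymbol S\in\mathbb S_i}\|\mathcal Z-\mathcal Z\times_i\boldsymbol S\boldsymbol P_i\|_F .$$

If $\boldsymbol P_i\boldsymbol B$ has full column rank $K$, the matrix

$$\boldsymbol S=\boldsymbol P_i^\dagger+(\boldsymbol I-\boldsymbol P_i^\dagger\boldsymbol P_i)\boldsymbol B(\boldsymbol P_i\boldsymbol B)^\dagger \tag{3}$$

satisfies $\boldsymbol P_i\boldsymbol S=\boldsymbol I$ and $\boldsymbol S\boldsymbol P_i\boldsymbol B=\boldsymbol B$. Hence $a_i\le(1+\beta)\|(\boldsymbol I-\boldsymbol B\boldsymbol B^\dagger)\boldsymbol Z_{(i)}\|_F$ whenever $\beta\ge\|\boldsymbol P_i^\dagger\|+\|\boldsymbol B\|/s_K(\boldsymbol P_i\boldsymbol B)$. Thus $a_i$ is controlled by the error of a Tucker approximation of the scene.

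Put $\mathcal Y_c=\mathcal Y_h\times_3\boldsymbol P_3$. Suppose that a filter $\boldsymbol F$ acts on the scene as $\boldsymbol P_2$ does, but cancels $\Phi$. For a noiseless low-rank scene, the correct upsampling matrix then satisfies $\mathcal Y_c\times_1\boldsymbol S=\mathcal Y_m\times_2\boldsymbol F$. This equation is linear in $(\boldsymbol S,\boldsymbol F)$, so both can be estimated without estimating $\Phi$. Define

$$\rho_i(\boldsymbol S)=\min_{\boldsymbol F\in\mathbb R^{N_{i'}\times M_{i'}}}\|\mathcal Y_c\times_i\boldsymbol S-\mathcal Y_m\times_{i'}\boldsymbol F\|_F . \tag{4}$$

Eliminating $\boldsymbol F$ by orthogonal projection shows that $\rho_i(\boldsymbol S)$ is the Euclidean norm of a linear function of $\boldsymbol S$.

> **Algorithm 1**
>
> **Input:** $\mathcal Y_h$, $\mathcal Y_m$, the matrices $\boldsymbol P_i$, and $\beta$.
>
> 1. For $i=1,2$, compute a minimizer $\widehat{\boldsymbol S}_i$ of $\rho_i$ over $\mathbb S_i$.
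> 2. Return $\widehat{\mathcal Z}=\mathcal Y_h\times_1\widehat{\boldsymbol S}_1\times_2\widehat{\boldsymbol S}_2$.

Step 1 is a semidefinite program. It reduces to linear least squares when the norm constraint is inactive.

Let $\gamma_i$ be the largest number in $[0,1]$ such that

$$\rho_i(\boldsymbol\Delta)\ge\gamma_i\|\mathcal Y_h\times_i\boldsymbol\Delta\|_F\quad\text{whenever }\boldsymbol P_i\boldsymbol\Delta=\boldsymbol 0. \tag{5}$$

It can be computed from the data by a generalized eigenvalue problem.

**Theorem 1.** *Let $\mathcal Z$, $\Phi$ and $\mathcal E_h$ be arbitrary. If $\gamma=\min(\gamma_1,\gamma_2)>0$, then*

$$\|\widehat{\mathcal Z}-\mathcal Z\|_F\le\frac{2\beta}{\gamma}\big(h_1+h_2+a_1+a_2+2\beta\|\mathcal E_h\|_F\big). \tag{6}$$

*Proof.* Let $\boldsymbol S_i$ attain $a_i$, and let $\boldsymbol F$ attain $h_2$. The tensor $\mathcal Y_c\times_1\boldsymbol S_1-\mathcal Y_m\times_2\boldsymbol P_2\boldsymbol F$ equals
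$$\big[(\mathcal X\times_1\boldsymbol S_1\boldsymbol P_1-\mathcal X)+\mathcal X\times_2(\boldsymbol I-\boldsymbol F)-\Phi\times_2\boldsymbol F\big]\times_2\boldsymbol P_2+\mathcal E_h\times_1\boldsymbol S_1\times_3\boldsymbol P_3 .$$
With the symmetric identity, this gives $\rho_i(\boldsymbol S_i)\le a_i+h_{i'}+\beta\|\mathcal E_h\|_F$.

Since $\widehat{\boldsymbol S}_i$ minimizes a Euclidean seminorm over a convex set, $\rho_i(\boldsymbol S_i)^2\ge\rho_i(\widehat{\boldsymbol S}_i)^2+\rho_i(\widehat{\boldsymbol S}_i-\boldsymbol S_i)^2$. By (5),
$$\|\mathcal Y_h\times_i(\widehat{\boldsymbol S}_i-\boldsymbol S_i)\|_F\le(a_i+h_{i'}+\beta\|\mathcal E_h\|_F)/\gamma_i .$$
Finally,
$$\begin{aligned}\widehat{\mathcal Z}-\mathcal Z={}&\mathcal Y_h\times_1(\widehat{\boldsymbol S}_1-\boldsymbol S_1)\times_2\widehat{\boldsymbol S}_2+\mathcal Y_h\times_1\boldsymbol S_1\times_2(\widehat{\boldsymbol S}_2-\boldsymbol S_2)\\&+(\mathcal Z\times_1\boldsymbol S_1\boldsymbol P_1\times_2\boldsymbol S_2\boldsymbol P_2-\mathcal Z)+\mathcal E_h\times_1\boldsymbol S_1\times_2\boldsymbol S_2 .\end{aligned}$$
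The last two terms have norms at most $a_1+\beta a_2$ and $\beta^2\|\mathcal E_h\|_F$. Since $\gamma\le1\le\beta$, (6) follows. ∎

Theorem 1 covers the regime of CT-STAR, without knowledge of the ranks.

**Corollary 1.** *Let the data be noiseless, and let $\mathcal Z$ and $\Psi$ have spatial Tucker factors $\boldsymbol B_{Z,i}$ and $\boldsymbol B_{\Psi,i}$. Suppose that, for $i=1,2$, the matrix $\boldsymbol P_i[\boldsymbol B_{Z,i}\ \boldsymbol B_{\Psi,i}]$ has full column rank and $\operatorname{rank}\boldsymbol X_{(i)}=\operatorname{rank}\boldsymbol B_{Z,i}$. Then $\widehat{\mathcal Z}=\mathcal Z$ for all sufficiently large $\beta$.*

*Proof.* We have $h_i=0$, and $a_i=0$ by (3). Suppose that $\boldsymbol P_i\boldsymbol\Delta=\boldsymbol0$ and $\rho_i(\boldsymbol\Delta)=0$. The columns of $\boldsymbol\Delta\boldsymbol Y_{c(i)}$ then lie in both $\ker\boldsymbol P_i$ and the range of $[\boldsymbol B_{Z,i}\ \boldsymbol B_{\Psi,i}]$, so they vanish. The matrices $\boldsymbol Y_{c(i)}$ and $\boldsymbol Y_{h(i)}$ both have the column space of $\boldsymbol P_i\boldsymbol B_{Z,i}$. Hence $\boldsymbol\Delta\boldsymbol Y_{h(i)}=\boldsymbol0$, and $\gamma_i>0$ by finite dimensionality. ∎

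Some condition such as $\gamma>0$ is unavoidable. For $\boldsymbol k\in\ker\boldsymbol P_1$, the pairs
$$(\mathcal Z,\ \boldsymbol k\circ\boldsymbol W)\quad\text{and}\quad(\mathcal Z+\boldsymbol k\circ\mathcal Z[\boldsymbol x],\ \boldsymbol k\circ(\boldsymbol W-\mathcal X[\boldsymbol x]))$$
produce the same images, where $\circ$ is the outer product. For a generic low-rank scene and generic $\boldsymbol W$, both pairs have $h_1=h_2=0$.

### 3.2 Stability for variability of any rank

We now bound $\gamma_1$ from below. The statement for $\gamma_2$ is symmetric. A tensor is *invariant in mode $i$* if its law is unchanged by $\times_i\boldsymbol O$ for every orthogonal $\boldsymbol O$.

**Theorem 2.** *Fix $\ell$ and $\varepsilon,\tau\in(0,1)$. There are $c,C>0$, depending only on these, with the following property. Let $m=M_1-q$ and $n=N_1-q\ge\varepsilon m$ for some integer $q\ge0$. Let $\boldsymbol D\in\mathbb R^{m\times M_1}$ satisfy $\|\boldsymbol D\|\le1$, and $\|\boldsymbol D\boldsymbol x\|\ge\kappa\|\boldsymbol x\|$ on $\ker\boldsymbol P_1$ with $\kappa>0$. Suppose that $\mathcal Y_m\times_1\boldsymbol D$ is invariant in mode 1 and that, almost surely,*

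$$\operatorname{rank}\boldsymbol Y_{m(2)}\le(1-\varepsilon)\,\delta n . \tag{7}$$

*Then, with probability at least $1-Ce^{-cn}$, we have $\gamma_1\ge c\kappa$ simultaneously for all $\mathcal Y_h$ that are $(\delta,\tau)$-diverse in mode 1.*

If $M_2\le(1-\varepsilon)\delta n$, condition (7) holds for **every** variability. The invariance hypothesis holds in the following cases.

- **Dependent scene and variability.** An arbitrary pair $(\mathcal Z,\Phi)$ is multiplied in mode 1 by one uniformly random orthogonal matrix. Take $\boldsymbol D=\boldsymbol I$ and $\kappa=1$.
- **Fixed scene.** The scene is deterministic with mode-1 rank $q$, and only $\Phi$ is invariant. Let the rows of $\boldsymbol D$ be an orthonormal basis of the orthogonal complement of the range of $\boldsymbol Z_{(1)}$. Then $\kappa$ is the sine of the smallest angle between that range and $\ker\boldsymbol P_1$.
- **Correlated pixels and local blur.** The matrix $\boldsymbol P_1$ averages blocks of $d$ pixels. The mode-1 factors of $\mathcal Z$ and $\Phi$ have independent Gaussian random walks as columns, and the other factors and the cores are fixed. Let $\boldsymbol D$ be half the first-difference matrix. Then $q=1$, and the Poincaré inequality on each block gives $\kappa=\sin(\pi/2d)$.

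The proof rests on a lemma about an arbitrary space of matrices. Informally, as long as $\delta$ spectral directions remain unpredictable, each low-resolution row reveals $\delta$ new dimensions of that space. This cannot continue for $n$ rows.

**Lemma 1.** *Fix $\ell$ and $\varepsilon,\eta\in(0,1)$. There are $c,C>0$ with the following property. Let $1\le\delta\le\ell$ and $\varepsilon m\le n\le m$. Let $\mathbb L\subseteq\mathbb R^{m\times\ell}$ be a subspace of dimension $k\le(1-\varepsilon)\delta n$, and let $\boldsymbol\Gamma\in\mathbb R^{n\times m}$ have independent $\mathcal N(0,1/m)$ entries. With probability at least $1-Ce^{-cn}$, there is an orthogonal projector $\boldsymbol\Pi$ on $\mathbb R^\ell$, of rank $\ell-\delta+1$, such that*

$$\|\boldsymbol U\boldsymbol\Pi\|_F\le\eta\|\boldsymbol U\|_F+C\operatorname{dist}_F(\boldsymbol U,\mathbb L)\quad\text{whenever }\boldsymbol\Gamma\boldsymbol U=\boldsymbol0 . \tag{8}$$

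*Proof.* We may assume that $k\ge1$ and $n\ge4/\varepsilon$. Put $n_1=\lceil(1-\varepsilon/2)n\rceil$ and $n_2=n-n_1$. Then $k\le(1-\varepsilon/2)\delta n_1$ and $n_2\ge\varepsilon^2m/4$. By (F1), $\|\boldsymbol\Gamma\|\le3$ outside probability $e^{-m/2}$. Let $\lambda\in(0,1)$ be a constant chosen below, and put
$$g(\boldsymbol V)^2=\lambda\|\boldsymbol V\|_F^2+\|\boldsymbol\Gamma\boldsymbol V\|_F^2 .$$

*Step 1: a determinant bound.* Let $\boldsymbol p_j^\top$ be the rows of $\boldsymbol\Gamma$. Define $L_j:\mathbb L\to\mathbb R^\ell$ by $L_j\boldsymbol V=\boldsymbol V^\top\boldsymbol p_j$, and set
$$A_j=\lambda I+\sum_{r\le j}L_r^*L_r,\qquad \boldsymbol Q_j=L_jA_{j-1}^{-1}L_j^*,\qquad\boldsymbol\Theta_j=\mathbb E[\boldsymbol Q_j\mid\boldsymbol p_1,\dots,\boldsymbol p_{j-1}].$$
The operators $A_j$ increase, so the $\ell\times\ell$ matrices $\boldsymbol\Theta_j$ decrease.

For a unit vector $\boldsymbol w\in\mathbb R^\ell$, define $R_{j,\boldsymbol w}:\mathbb L\to\mathbb R^m$ by $\boldsymbol V\mapsto(A_{j-1}^{-1/2}\boldsymbol V)\boldsymbol w$. Its norm is at most $\lambda^{-1/2}$, and
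$$\boldsymbol w^\top\boldsymbol Q_j\boldsymbol w'=\boldsymbol p_j^\top R_{j,\boldsymbol w}R_{j,\boldsymbol w'}^*\,\boldsymbol p_j,\qquad \boldsymbol w^\top\boldsymbol\Theta_j\boldsymbol w=\|R_{j,\boldsymbol w}\|_F^2/m .$$
Apply (F2) conditionally to each entry, with $u=1/\ell$. Outside probability $2n\ell^2\exp(-c_0\lambda^2m/\ell^2)$, we have $\|\boldsymbol Q_j-\boldsymbol\Theta_j\|\le1$ for all $j\le n_1$.

Let $\theta$ be the $\delta$-th largest eigenvalue of $\boldsymbol\Theta_{n_1}$. Since $\boldsymbol I+\boldsymbol Q_j\succeq\boldsymbol\Theta_{n_1}$ and $\boldsymbol I+\boldsymbol Q_j\succeq\boldsymbol I$,
$$\frac{\det A_j}{\det A_{j-1}}=\det(\boldsymbol I+\boldsymbol Q_j)\ge\theta^\delta .$$
We have $A_0=\lambda I$ and $A_{n_1}\preceq10I$, so multiplying over $j\le n_1$ gives $\theta^{\delta n_1}\le(10/\lambda)^k$. Therefore
$$\theta\le\bar\theta:=(10/\lambda)^{1-\varepsilon/2}. \tag{9}$$

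*Step 2: a uniform bound.* Take orthonormal eigenvectors for the $\ell-\delta+1$ smallest eigenvalues of $\boldsymbol\Theta_{n_1}$, and let $\boldsymbol\Pi$ project onto their span. Let $\boldsymbol w$ be one of them. Then $\|R_{n_1,\boldsymbol w}\|_F^2\le m\theta$.

Let $\mathbb U\subseteq\mathbb R^m$ be spanned by the first $\lfloor n_2/4\rfloor$ left singular vectors of $R_{n_1,\boldsymbol w}$. For $\boldsymbol V\in\mathbb L$, write $\boldsymbol V\boldsymbol w=\boldsymbol u+\boldsymbol u'$ with $\boldsymbol u\in\mathbb U$ and $\boldsymbol u'\perp\mathbb U$. The next squared singular value is at most $4m\theta/n_2$, and $\|A_{n_1-1}^{1/2}\boldsymbol V\|_F\le g(\boldsymbol V)$. Hence
$$\|\boldsymbol u'\|\le(4/\varepsilon)\,\bar\theta^{1/2}g(\boldsymbol V).$$

The last $n_2$ rows of $\boldsymbol\Gamma$ are independent of $\mathbb U$. By (F1), outside probability $e^{-n_2/32}$, every $\boldsymbol u\in\mathbb U$ satisfies $\|\boldsymbol\Gamma\boldsymbol u\|\ge\frac14\sqrt{n_2/m}\,\|\boldsymbol u\|\ge\frac\varepsilon8\|\boldsymbol u\|$. Thus $\|\boldsymbol u\|\le(8/\varepsilon)(g(\boldsymbol V)+3\|\boldsymbol u'\|)$, and so $\|\boldsymbol V\boldsymbol w\|\le108\,\varepsilon^{-2}\bar\theta^{1/2}g(\boldsymbol V)$. Summing over the eigenvectors gives
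$$\|\boldsymbol V\boldsymbol\Pi\|_F^2\le C_0\lambda^{\varepsilon/2}\big(\|\boldsymbol V\|_F^2+\lambda^{-1}\|\boldsymbol\Gamma\boldsymbol V\|_F^2\big)\quad\text{for all }\boldsymbol V\in\mathbb L,$$
where $C_0=10\cdot108^2\,\ell\,\varepsilon^{-4}$ does not depend on $\lambda$.

*Step 3.* Choose $\lambda$ so that $C_0\lambda^{\varepsilon/2}=\eta^2$. Given $\boldsymbol U$ with $\boldsymbol\Gamma\boldsymbol U=\boldsymbol0$, let $\boldsymbol V$ be its orthogonal projection onto $\mathbb L$. Then $\|\boldsymbol V\|_F\le\|\boldsymbol U\|_F$ and $\|\boldsymbol\Gamma\boldsymbol V\|_F\le3\operatorname{dist}_F(\boldsymbol U,\mathbb L)$. This gives (8) with $C=1+3\lambda^{-1/2}$. The excluded events have total probability at most $Ce^{-cn}$, after enlarging $C$. ∎

*Proof of Theorem 2.* Let $\mathbb L\subseteq\mathbb R^{m\times\ell}$ be the space of mode-2 slices of $\mathcal Y_m\times_1\boldsymbol D$. Its dimension is bounded by (7). The subspace $\mathbb K=\boldsymbol D\ker\boldsymbol P_1$ has codimension $n$ in $\mathbb R^m$.

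Consider the event that (8) holds, with $\eta=\tau/2$, for some $\boldsymbol\Pi$ and all $\boldsymbol U$ with columns in $\mathbb K$. This event is unchanged when $\mathbb L$ and $\mathbb K$ are rotated together, and the law of $\mathbb L$ is rotation invariant. Its probability is therefore unchanged if $\mathbb K$ is replaced by the independent subspace $\ker\boldsymbol\Gamma$. By Lemma 1, it is at least $1-Ce^{-cn}$. The event does not involve $\mathcal Y_h$.

On this event, take $\boldsymbol\Delta$ with $\boldsymbol P_1\boldsymbol\Delta=\boldsymbol0$. Put $\mathcal T=\mathcal Y_c\times_1\boldsymbol D\boldsymbol\Delta$ and $y=\|\mathcal Y_h\times_1\boldsymbol D\boldsymbol\Delta\|_F$. The lateral slices of $\mathcal T$ have columns in $\mathbb K$. Their squared distances to $\mathbb L$ sum to at most $\rho_1(\boldsymbol\Delta)^2$, because $\|\boldsymbol D\|\le1$. By (8), Minkowski's inequality and $\|\mathcal T\|_F\le y$,
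$$\|\mathcal T\times_3\boldsymbol\Pi\|_F\le\tau y/2+C\rho_1(\boldsymbol\Delta).$$

The horizontal slices of $\mathcal T$ are $\mathcal Y_h[\boldsymbol x]\boldsymbol P_3^\top$, where $\boldsymbol x^\top$ runs over the rows of $\boldsymbol D\boldsymbol\Delta$. Since $\boldsymbol I-\boldsymbol\Pi$ has rank $\delta-1$, diversity and the Eckart–Young theorem give $\|\mathcal T\times_3\boldsymbol\Pi\|_F\ge\tau y$. Hence
$$\rho_1(\boldsymbol\Delta)\ge\frac{\tau y}{2C}\ge\frac{\tau\kappa}{2C}\|\mathcal Y_h\times_1\boldsymbol\Delta\|_F .\qquad∎$$

## 4 Minimax results

### 4.1 The harmonic-mean law

In this section, $M_1=M_2=M$, $N_1=N_2=N$ and $\mathcal E_h=0$. For a fixed $\varepsilon\in(0,1)$, we assume that $\varepsilon M\le N\le(1-\varepsilon)M$ and $K\le(1-\varepsilon)N$. The matrices $\boldsymbol P_1,\boldsymbol P_2$ are arbitrary. After an invertible transformation of $\mathcal Y_h$, we take their rows to be orthonormal. Let

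$$\mathcal Z=\mathcal G\times_1\boldsymbol B_1\times_2\boldsymbol B_2,\qquad\Phi=\mathcal G_\Phi\times_1\boldsymbol O_1\times_2\boldsymbol O_2 . \tag{10}$$

The cores $\mathcal G\in\mathbb R^{K\times K\times L_h}$ and $\mathcal G_\Phi\in\mathbb R^{M\times M\times\ell}$ are deterministic, and the second has full size. The $\boldsymbol B_i\in\mathbb R^{M\times K}$ have independent $\mathcal N(0,1/M)$ entries. The $\boldsymbol O_i$ are uniformly random orthogonal matrices, and all four factors are independent.

A *profile* is a sequence $t_1\ge\dots\ge t_M>0$. Let $\Omega(t)$ be the set of cores $\mathcal G_\Phi$ whose two spatial matricizations satisfy $s_j^2\le t_j$ for all $j$. The minimax error $\mathsf R(t)$ is the infimum of the numbers $\varrho$ for which some estimator satisfies
$$\Pr(\|\widehat{\mathcal Z}-\mathcal Z\|_F^2>\varrho)\le1/4\quad\text{for every }\mathcal G_\Phi\in\Omega(t).$$
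The estimator may know $\mathcal G$ and $t$. Define

$$H(t)=\Big(\frac1M\sum_{j=1}^M\frac1{t_j}\Big)^{-1},\qquad f(u)=\sum_{i=1}^2\sum_{a=1}^K\min\big(s_a^2(\boldsymbol G_{(i)}),u\big)\le2Ku .$$

A profile is *regular* if $K+1\le(1-\varepsilon)\sum_jt_M/t_j$. This prevents the last $K$ or so terms from dominating $H(t)$.

Below, the constants $c,C,M_0$ depend only on $\ell$, $\varepsilon$ and $\tau$, and we assume $M\ge M_0$.

**Theorem 3.** *In model (10), suppose that $\mathcal G$ is $(\delta,\tau)$-diverse and that $M/N\le(1-\varepsilon)\delta$. Then every regular profile satisfies*

$$\boxed{\,c\,f(H(t))\ \le\ \mathsf R(t)\ \le\ C\,f(H(t))\,} \tag{11}$$

*The upper bound is attained by Algorithm 1 with $\beta=1+12\varepsilon^{-3/2}$, which uses neither $\mathcal G$, $K$ nor $t$.*

When all $s_a^2(\boldsymbol G_{(i)})$ exceed $H(t)$, the minimax error is of order $KH(t)$. For every $j$, we have $H(t)\le Mt_j/(M-j+1)$. In particular, the error is at most a constant times $K$ times the *median* of the profile. The larger half of the singular values can be arbitrarily large.

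The next theorem describes the other side of the threshold, where the smallest singular values no longer determine the error.

**Theorem 4.** *In model (10), let $t$ be any profile and let $1\le\delta\le\ell$.*

*(a) Suppose that a slice $\mathcal G[\boldsymbol x]$, with $\|\boldsymbol x\|=1$, satisfies $\operatorname{rank}(\mathcal G[\boldsymbol x]\boldsymbol P_3^\top)\le\delta$. For every integer $b$ with $N<b\le M/\delta$,*
$$\mathsf R(t)\ge c\,\frac{b-N}{M}\min\big(\|\mathcal G[\boldsymbol x]\|_F^2,\ t_{\delta b}\big).$$
*Moreover, if $N<b\le M/\ell$, then $\mathsf R(t)\ge c\,\frac{b-N}{M}f(t_{\ell b})$ for every $\mathcal G$.*

*(b) If $\mathcal G$ is $(\delta,\tau)$-diverse and $\delta\le M/N$, then $\mathsf R(t)\le Cf(t_{k-K+1})$, where $k=\lfloor(1-\varepsilon)\delta N\rfloor$.*

**Corollary 2.** *Fix $\mathcal G\ne0$. Let $\delta_\star$ be the minimum of $\operatorname{rank}(\mathcal G[\boldsymbol x]\boldsymbol P_3^\top)$ over its nonzero slices in both modes, and assume $\delta_\star\ge1$. Let $M,N\to\infty$ with $M/N\to d\in(1,\infty)$, and fix $\varepsilon$ small enough.*

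- *If $d<\delta_\star$, then (11) holds uniformly over regular profiles.*
- *If $d>\delta_\star$, there are regular profiles with $H(t)$ arbitrarily small and $\mathsf R(t)$ bounded away from zero.*

*Proof.* By compactness, $\mathcal G$ is $(\delta_\star,\tau)$-diverse for some $\tau>0$. The first case is then Theorem 3.

In the second case, put $b=\lfloor(N+M/\delta_\star)/2\rfloor$. Take $t_j=1$ for $j\le\delta_\star b$, and $t_j=\zeta<1$ otherwise. Both $b-N$ and $M-\delta_\star b$ are of order $M$. The profile is therefore regular and $H(t)=O(\zeta)$, while the lower bound of Theorem 4(a) does not depend on $\zeta$. ∎

We always have $\delta_\star\le\ell$, so the law fails when the MI has fewer than $d$ bands. For the Gaussian cores of Proposition 1 with $r=\ell$, it holds with high probability when $\ell>d+1$. For such cores, four bands suffice at the decimation factor $d=2$ used in [3].

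### 4.2 Proof of the upper bounds

Put $\mu=\varepsilon^{3/2}/4$. By (F1), the event

$$\|\boldsymbol B_i\|\le3,\qquad s_K(\boldsymbol P_i\boldsymbol B_i)\ge\mu\qquad(i=1,2) \tag{12}$$

has probability at least $1-Ce^{-cM}$. On this event, (3) gives $a_i=0$, and $\mathcal Y_h$ is $(\delta,\tau\mu/3)$-diverse. The MI is invariant in both modes. Under the hypotheses of Theorem 3, we may apply Theorem 2 with $\boldsymbol D=\boldsymbol I$ and then Theorem 1. With probability at least $1-Ce^{-cM}$,

$$\|\widehat{\mathcal Z}-\mathcal Z\|_F^2\le C(h_1^2+h_2^2). \tag{13}$$

We bound $h_1$; the other mode is symmetric. Write $H=H(t)$. There is a matrix $\boldsymbol T$ with eigenvalues $t_j$, independent of $(\boldsymbol B_1,\boldsymbol B_2)$, such that $\boldsymbol\Phi_{(1)}\boldsymbol\Phi_{(1)}^\top\preceq\boldsymbol T$. This is the only property of $\Phi$ used to bound $h_1$.

After a rotation, the rows of $\boldsymbol G_{(1)}$ are orthogonal with decreasing norms. Suppose that exactly $r$ of their squared norms exceed $H$, and let $\boldsymbol G'$ consist of the other rows. Split $\boldsymbol B_1=[\boldsymbol V\ \boldsymbol V']$ accordingly, and put
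$$\boldsymbol J=(\boldsymbol V^\top\boldsymbol T^{-1}\boldsymbol V)^{-1},\qquad\boldsymbol F_0=\boldsymbol J\boldsymbol V^\top\boldsymbol T^{-1},\qquad\boldsymbol F=\boldsymbol V\boldsymbol F_0 ,$$
with $\boldsymbol F=\boldsymbol0$ if $r=0$. Then $\boldsymbol F\boldsymbol V=\boldsymbol V$ and $\boldsymbol F_0\boldsymbol T\boldsymbol F_0^\top=\boldsymbol J$. On (12), inserting $\boldsymbol F$ in (2) gives

$$h_1^2\le C\big(\operatorname{tr}\boldsymbol J+\|\boldsymbol G'\|_F^2+\|\boldsymbol F_0\boldsymbol V'\boldsymbol G'\|_F^2\big). \tag{14}$$

By the Schur complement formula, $J_{aa}=M/(\boldsymbol g^\top\boldsymbol A\boldsymbol g)$. Here $\boldsymbol g$ is standard Gaussian and $\boldsymbol A=\boldsymbol T^{-1/2}\boldsymbol\Pi'\boldsymbol T^{-1/2}$, where $\boldsymbol\Pi'$ is an orthogonal projector of corank $r-1$ independent of $\boldsymbol g$. Regularity gives
$$\operatorname{tr}\boldsymbol A-2\|\boldsymbol A\|\ge M/H-(r+1)/t_M\ge\varepsilon M/H .$$
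For $Q=\zeta+\boldsymbol g^\top\boldsymbol A\boldsymbol g$ with $\zeta>0$, Gaussian integration by parts, conditionally on $\boldsymbol A$, gives
$$1\ge\mathbb E\frac{\boldsymbol g^\top\boldsymbol A\boldsymbol g}{Q}=\mathbb E\Big[\frac{\operatorname{tr}\boldsymbol A}{Q}-\frac{2\boldsymbol g^\top\boldsymbol A^2\boldsymbol g}{Q^2}\Big]\ge(\operatorname{tr}\boldsymbol A-2\|\boldsymbol A\|)\,\mathbb E\frac1Q .$$
Letting $\zeta\to0$, we obtain $\mathbb E\operatorname{tr}\boldsymbol J\le rH/\varepsilon$.

Next, $\|\boldsymbol F_0\|_F^2\le\operatorname{tr}\boldsymbol J/t_M$, and $\boldsymbol V'$ is independent of $\boldsymbol F_0$. Using regularity again,
$$\mathbb E\|\boldsymbol F_0\boldsymbol V'\boldsymbol G'\|_F^2\le\frac{rH}{\varepsilon Mt_M}\|\boldsymbol G'\|_F^2\le\frac1\varepsilon\|\boldsymbol G'\|_F^2 .$$
The right side of (14) thus has expectation at most $C(rH+\|\boldsymbol G'\|_F^2)\le Cf(H)$. Markov's inequality and (13) prove the upper bound in Theorem 3.

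For Theorem 4(b), compute $\widehat{\boldsymbol S}_i$ after replacing $\mathcal Y_m$ by its rank-$k$ SVD truncation in mode $i'$. The truncation depends on the Gram matrix in mode $i'$, so it preserves invariance in mode $i$. It also satisfies (7). The proof of Theorem 1 applies with $h_{i'}$ computed from the modified variability $\Phi'$, that is, the truncated MI minus $\mathcal X$.

Put $u=t_{k-K+1}$. Since $\boldsymbol X_{(i')}$ has rank at most $K$, Weyl's inequality bounds the squared spectral norm of the discarded part by $u$. Therefore
$$\boldsymbol\Phi'_{(i')}\boldsymbol\Phi_{(i')}'^{\top}\preceq2\boldsymbol\Phi_{(i')}\boldsymbol\Phi_{(i')}^\top+2u\boldsymbol I\preceq\boldsymbol T',$$
where $\boldsymbol T'$ is independent of $(\boldsymbol B_1,\boldsymbol B_2)$ and has eigenvalues $t_j'=4\max(t_j,u)$. At least $K+\varepsilon M$ of these equal $4u$. Hence $t'$ is regular with $\varepsilon/4$ in place of $\varepsilon$, and $H(t')\le4u/\varepsilon$. The preceding argument gives the bound $Cf(u)$. ∎

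### 4.3 Proof of the lower bounds

We first give a common argument. Draw $\mathcal G_\Phi$ from a centered Gaussian prior that lies in $\Omega(t)$ with probability $1-o(1)$. All $o(1)$ terms are uniform as $M\to\infty$.

Choose orthonormal vectors $\boldsymbol q_1,\dots,\boldsymbol q_\nu\in\ker\boldsymbol P_1$, which may depend on $\boldsymbol O_1$. Choose fixed orthonormal vectors $\boldsymbol x_a\in\mathbb R^K$ whose mode-1 slices $\boldsymbol G_a=\mathcal G[\boldsymbol x_a]$ are orthogonal in the Frobenius inner product. Put $\sigma_a=\|\boldsymbol G_a\|_F$.

Reveal to the estimator $\boldsymbol O_1,\boldsymbol O_2,\boldsymbol B_2$, and all of $\boldsymbol B_1$ except the coordinates $\xi_{pa}=\boldsymbol q_p^\top\boldsymbol B_1\boldsymbol x_a$. These coordinates remain independent $\mathcal N(0,1/M)$ variables. The revealed data determine $\mathcal Y_h$, and
$$\mathcal Z=\mathcal Z_0+\sum_{p,a}\xi_{pa}\mathcal Z_{pa},\qquad\mathcal Z_{pa}=\boldsymbol q_p\circ(\boldsymbol B_2\boldsymbol G_a),$$
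with $\mathcal Z_0$ known.

Suppose that each $\mathcal Z_{pa}\times_3\boldsymbol P_3$ lies in the conditional support of $\Phi$. Let $I_{pa}$ be its squared norm for the inverse of the conditional covariance of $\Phi$. We claim that

$$\mathbb E\,I_{pa}\le18\ell M\sigma_a^2/u\ \text{ for all }p,a\quad\Longrightarrow\quad\mathsf R(t)\ge c\,\frac\nu M\sum_a\min(\sigma_a^2,u). \tag{15}$$

Indeed, the posterior law of $\xi$ is Gaussian, and its precision matrix has diagonal entries $M+I_{pa}$. The posterior variance of $\xi_{pa}$ is therefore at least $1/(M+I_{pa})$. When $s_K(\boldsymbol B_2)\ge\mu$, which has probability $1-o(1)$, the posterior covariance of $\mathcal Z$ has trace at least $\mu^2\omega$, where
$$\omega=\sum_{p,a}\frac{\sigma_a^2}{M+I_{pa}} .$$

Put $m_a=M+18\ell M\sigma_a^2/u$ and $\bar\omega=\sum_{p,a}\sigma_a^2/m_a$. Then $\bar\omega\ge\frac{\nu}{19\ell M}\sum_a\min(\sigma_a^2,u)$, and we may assume $\bar\omega>0$. By Cauchy–Schwarz,
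$$\bar\omega^2\le\omega\sum_{p,a}\sigma_a^2(M+I_{pa})/m_a^2 .$$
The last sum has expectation at most $\bar\omega$. Hence $\omega\ge\bar\omega/8$ with probability at least $7/8$.

A Gaussian vector $\boldsymbol g$ with any mean and covariance trace $v>0$ satisfies $\mathbb Ee^{-s\|\boldsymbol g\|^2}\le(1+2sv)^{-1/2}$. Taking $s=25/v$ gives $\Pr(\|\boldsymbol g\|^2\le v/50)<1/4$. Under the prior, every estimator therefore has squared error at most $\mu^2\bar\omega/400$ with probability at most $1/4+1/8+o(1)$. An estimator that achieved this accuracy with probability $3/4$ throughout $\Omega(t)$ would achieve it with probability $3/4-o(1)$ under the prior. This contradiction proves (15).

*Lower bound in Theorem 3.* Let the entries of $\mathcal G_\Phi$ be independent, with variance
$$v_{jk}=\min(t_j,t_k)/(9\ell M)$$
at pixel $(j,k)$ in every band. The $j$-th singular value of either spatial matricization is at most the norm of its rows $j,\dots,M$. These rows have variances at most $t_j/(9\ell M)$. By (F1), $\mathcal G_\Phi\in\Omega(t)$ outside probability $2Me^{-\ell M/2}$.

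Let the $\boldsymbol q_p$ be a fixed basis of $\ker\boldsymbol P_1$, so that $\nu\ge\varepsilon M$. Let the $\boldsymbol x_a$ be the left singular vectors of $\boldsymbol G_{(1)}$. Each entry of $\boldsymbol O_1^\top\boldsymbol q_p$ has mean square $1/M$. Independently, each row of $\boldsymbol O_2^\top\boldsymbol B_2\boldsymbol G_a\boldsymbol P_3^\top$ has mean squared norm at most $\sigma_a^2/M$. Thus
$$\mathbb E\,I_{pa}\le\frac{\sigma_a^2}{M^2}\sum_{j,k}\frac1{v_{jk}}\le\frac{9\ell\sigma_a^2}{M}\sum_{j,k}\Big(\frac1{t_j}+\frac1{t_k}\Big)=\frac{18\ell M\sigma_a^2}{H(t)} .$$
Apply (15) with $u=H(t)$. Repeating the argument in mode 2 and taking the larger bound gives $\mathsf R(t)\ge cf(H(t))$.

*Theorem 4(a).* By symmetry, assume that the given slice is in mode 1. Let $\mathbb W\subseteq\mathbb R^\ell$ have dimension $\delta$ and contain the rows of $\mathcal G[\boldsymbol x]\boldsymbol P_3^\top$. Put $u=t_{\delta b}$.

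Let $\mathcal G_\Phi$ be isotropic Gaussian on $\mathbb R^b\otimes\mathbb R^M\otimes\mathbb W$, with variance $u/(9\ell M)$, where $\mathbb R^b$ denotes the first $b$ coordinates. Both spatial matricizations have rank at most $\delta b$. By (F1), both have squared norm at most $u$ with probability $1-o(1)$. In that case $\mathcal G_\Phi\in\Omega(t)$.

Choose $\nu=b-N$ orthonormal vectors in $\boldsymbol O_1\mathbb R^b\cap\ker\boldsymbol P_1$, and use the single vector $\boldsymbol x_1=\boldsymbol x$. The support condition holds, and $I_{p1}=9\ell M\|\boldsymbol B_2\boldsymbol G_1\boldsymbol P_3^\top\|_F^2/u$ has expectation at most $9\ell M\sigma_1^2/u$. Now (15) gives the first bound. For the second, take $\mathbb W=\mathbb R^\ell$ and all left singular vectors of $\boldsymbol G_{(1)}$, and again use the better of the two modes. ∎

## 5 Conclusions

Stable fusion does not require a low-rank model of the inter-image variability. In the random model (10), and for regular profiles, the optimal error is set by the harmonic mean of the squared singular values of the variability once the spectral diversity of the scene exceeds the decimation factor. A convex algorithm attains this error up to a constant. For a fixed core and large images, the threshold cannot be lowered for any estimator.

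The results have limits. Theorem 1 applies to any given pair of images with $\gamma>0$, but the a priori bound on $\gamma$ needs an invariance assumption. The constants were not optimized and deteriorate quickly near the threshold. Changes that share the spatial subspaces of the scene can have large $h_i$, and (6) is then weak. The minimax results assume a noiseless HI and leave the case $d=\delta_\star$ open. No numerical experiments are reported.
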